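# Alternating Minimization Solves Complete Dictionary Learning at Every Sparsity Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study noiseless complete dictionary learning, in which an invertible $n\times n$ dictionary must be recovered from signals whose code entries are nonzero independently with probability $\theta$. Liang, Zhang, Fattahi and Zhang proved that alternating minimization converges linearly if $\theta<1/2$ and the initial error is $O(1/\sqrt{\theta n})$. For non-orthogonal dictionaries, their bound leaves an error that grows with the condition number. In their model, we obtain exact recovery for every fixed $\theta<1$ and every invertible dictionary, with no initial guess. Alternating minimization converges from a dimension-free neighborhood with $O(n)$ samples. A polynomial-time spectral method reaches that neighborhood with $n^{k/2+\delta}$ samples, where $k$ is the order of the first non-Gaussian moment of the code and $\delta>0$ is arbitrary. We prove that the exponent $k/2$ is optimal for low-degree polynomials. The worst-case exponent in the model is a staircase in $\theta$, taking the values $2,4,6,\dots$ with jumps at $1/3,\,7/15,\,19/35,\dots$

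## 1 Introduction

In complete dictionary learning, one observes $Y=A^*X^*\in\mathbb R^{n\times p}$, where the *dictionary* $A^*$ is square and invertible and the *code* $X^*$ is sparse. Both factors are unknown. A natural formulation is
$$\min_{A,X}\ \|Y-AX\|_F^2+\zeta^2\|X\|_0. \tag{CDL}$$
If the dictionary is constrained to be orthogonal, the best code for a given dictionary is found by hard thresholding, and the best dictionary for a given code is a polar factor.

Liang, Zhang, Fattahi and Zhang [1] analyzed the alternation of these two steps for random codes of density $\theta<1/2$. Their main theorem gives linear convergence from $p\gtrsim n/\theta^2$ samples, provided the initial Frobenius error is $O(1/\sqrt{\theta n})$. For a dictionary with condition number $\hat\kappa$, they first whiten the data. This takes $p\gtrsim\hat\kappa^{12}n^3/\theta$ samples and leaves an error $O(n\hat\kappa^6/(\theta\sqrt p))$.

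We remove the restriction on $\theta$, the dependence on $\hat\kappa$, the residual error, and the need for an initial guess. The last is the hardest, because the model contains codes whose first several moments are exactly Gaussian. The number of such moments is governed by the fraction of zeros, and it determines the sample exponent.

### 1.1 Summary of results

**Local convergence.** Theorem 1 shows that the algorithm of [1], unchanged, converges for every $\theta\in(0,1)$ from a radius independent of $n$, with $p\gtrsim n/(\theta(1-\theta))$. Theorem 2 proves the column-wise initialization condition conjectured in [1], using batches of size $O(n\log n)$. Theorem 3 replaces the polar step by least squares and recovers every invertible dictionary exactly, with the sample size of Theorem 1.

**Recovery without an initial guess.** Theorem 4 gives exact recovery in polynomial time from $n^{k/2+\delta}$ samples, where $k\ge3$ is the first order above two with a nonzero cumulant. For skewed codes this is $n^{3/2+\delta}$. Theorem 5 gives a matching low-degree lower bound. Theorem 6 combines them to determine the worst-case exponent:

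| Density $\theta$ | $(0,\frac13)$ | $(\frac13,\frac7{15})$ | $(\frac7{15},\frac{19}{35})$ | $(\frac{19}{35},\frac{187}{315})$ | $\theta\to1$ |
|---|---|---|---|---|---|
| Sample exponent | $2$ | $4$ | $6$ | $8$ | $\sim\frac{\pi}{2(1-\theta)^2}$ |

### 1.2 Related work

**Alternating minimization.** The orthogonal iteration appears in [2], and a variant is analyzed in [3]. The analyses in [4, 5] assume incoherence and $O(\sqrt n)$ nonzeros per signal. Our least-squares iteration is a hard-thresholding relative of the method of Qu, Sun and Wright [6] for finding one sparse vector in a subspace.

**Global recovery of complete dictionaries.** For $\theta\lesssim n^{-1/2}$, linear programming succeeds with $O(n\log n)$ samples [7, 8]. At constant density, the trust-region method of [9] uses about $n^5$ samples for orthogonal dictionaries and $n^7$ for complete ones. For orthogonal dictionaries, subgradient descent uses $\tilde O(n^4)$ samples [10], and global maximizers of the $\ell_4$ norm are accurate with $\tilde O(n^2)$ [11]. The results [9–11] concern Bernoulli–Gaussian codes and do not cover the general model of [1].

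**Independent component analysis.** Fourier PCA [12] handles non-Gaussianity at any fixed order with polynomially many samples. The closest work is that of Auddy and Yuan [13]. For nonzero fourth cumulants, they give an efficient estimator and a low-degree lower bound at about $n^2$ samples. The first step of our staircase is essentially theirs. To our knowledge, the later steps and the exponent $3/2$ are new.

A nearly linear sample bound is stated in [14]. That estimator divides by an empirical characteristic function with superpolynomially small mean, while its proof controls only additive errors, so we do not use it as a benchmark.

Our initializer combines Good's formula for cumulants [15], the partial contraction of two tensors used in [16], and rounding by a Gaussian contraction as in [17, 18].

**Low-degree lower bounds.** The exponent $k/2$ is familiar for a single non-Gaussian direction [19, 20]; see [21] for testing cumulant tensors. In our problem all $n$ directions are non-Gaussian. We use the cumulant method of Schramm and Wein [22]. The Haar cumulants involved have known asymptotics at each fixed order [23]; we bound them at growing order by a Schwinger–Dyson argument. Moment matching by quadrature, and with mass concentrated near zero, appears in [24, 25].

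Low-degree bounds are evidence of hardness only. Other algorithms beat them in some problems [26, 27].

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The largest column and row norms are $\|\cdot\|_{\rm col}$ and $\|\cdot\|_{\rm row}$. The entrywise product is $\circ$, and $\bar\theta=1-\theta$.

The operator $\mathrm{HT}$ zeroes all entries of magnitude below $\zeta=\Gamma/2$, with $\Gamma$ as in Assumption 1. If $M=U\Sigma V^\top$ is an SVD, then $\mathrm{Polar}(M)=UV^\top$. The standard Gaussian measure is $\gamma$, and $\mu(f)=\int f\,d\mu$. *With high probability* means with probability $1-n^{-\omega(1)}$.

In Theorems 1 and 3 and Lemmas 1 and 2, the constants $c,C$ depend only on $K$ and $\Gamma$. Elsewhere the law of the code, including $\theta$, is fixed and $n$ is large. Constants may then also depend on that law and on $k,\delta$. They never depend on the dictionary.

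## 2 Our Method

We use the model of [1], scaled so that the nonzero entries have unit variance.

**Assumption 1.** The entries of $X^*$ are i.i.d. and are nonzero with probability $\theta\in(0,1)$. Conditioned on being nonzero, an entry has mean zero, variance one, sub-Gaussian norm at most $K$, and magnitude at least $\Gamma>0$.

Throughout, $\rho=\sqrt{(1+\theta)/2}<1$.

### 2.1 Orthogonal Dictionary Learning

Let $Y=D^*X^*$ with $D^*$ orthogonal.

**Algorithm 1** [1, 2]. From an orthogonal $D^{(0)}$, iterate
$$X^{(t)}=\mathrm{HT}(D^{(t)\top}Y),\qquad D^{(t+1)}=\mathrm{Polar}(YX^{(t)\top}).$$

**Theorem 1.** *Suppose Assumption 1 holds and $p\ge Cn/(\theta\bar\theta)$. With probability at least $1-e^{-n}$, every orthogonal $D^{(0)}$ with $\|D^{(0)}-D^*\|_F\le c\bar\theta$ gives, for all $t$,*
$$\|D^{(t)}-D^*\|_F\le1.02\,\rho^t\|D^{(0)}-D^*\|_F,\qquad \|X^{(t)}-X^*\|_F\le\rho^t\|X^{(0)}-X^*\|_F .$$

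For $\theta<1/2$ we have $1.02\rho<0.9$, so the rate in [1] is retained.

**The radius cannot grow with $n$.** Take nonzero values $\pm1$, and rotate two columns of $D^*$ by $45^\circ$. Thresholding then changes nothing, so this dictionary is a fixed point at distance less than $1.1$ from $D^*$.

The authors of [1] conjecture that, with fresh samples, it suffices for each column to be within $O(1/\log n)$. A larger radius suffices.

**Theorem 2.** *Suppose Assumption 1 holds with $\theta<1/2$, and each iteration of Algorithm 1 uses $p\ge Cn\log n$ fresh samples. Let $D^{(0)}$ be a fixed orthogonal matrix with $\|D^{(0)}-D^*\|_{\rm col}\le c/\sqrt{\log p}$. With probability at least $1-t_{\max}n^{-10}$, for all $t\le t_{\max}$,*
$$\|D^{(t)}-D^*\|_F\le(\tfrac12+\theta)^t\|D^{(0)}-D^*\|_F .$$

After $O(\log n)$ iterations Theorem 1 applies, and resampling can stop.

### 2.2 Complete Dictionary Learning

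Now let $Y=A^*X^*$ with $A^*$ invertible. We estimate its inverse by alternating minimization of $\|WY-X\|_F^2+\zeta^2\|X\|_0$.

**Algorithm 2.** From $W^{(0)}\in\mathbb R^{n\times n}$, iterate
$$X^{(t)}=\mathrm{HT}(W^{(t)}Y),\qquad W^{(t+1)}=X^{(t)}Y^\top(YY^\top)^{-1}.$$

**Theorem 3.** *Suppose Assumption 1 holds and $p\ge Cn/(\theta\bar\theta)$. With probability at least $1-e^{-n}$, the following holds for every invertible $A^*$ and every $W^{(0)}$ with*
$$\varepsilon_0:=\|W^{(0)}A^*-I\|_{\rm row}\le c/\sqrt{\log(e/\bar\theta)}.$$
*There is a diagonal $\Lambda$ with $\|\Lambda-I\|\le2\varepsilon_0$ such that*
$$\|W^{(t)}A^*-\Lambda\|_{\rm row}\le2\rho^t\varepsilon_0\quad\text{for all }t.$$
*After $O(\bar\theta^{-1}\log p)$ iterations, $X^{(t)}$ has the support of $X^*$. One linear system per row then recovers $X^*$ and $A^*$ exactly, up to the scaling of the atoms.*

**Optimality for dense codes.** If $p\bar\theta\le n/2$, a typical row of $X^*$ has fewer than $n-1$ zeros. The row space of $Y$ then contains a plane of vectors with the same zeros, so sparsity does not identify that row. Thus the sample size has the optimal order for $\theta\ge1/2$.

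### 2.3 Initialization

Let $\mu$ be the law of $X^*_{11}/\sqrt\theta$, with cumulants $\kappa_r$. The *order* of $\mu$ is the least $r\ge3$ with $\kappa_r\ne0$. Let $k$ be at least the order, so that
$$\chi:=\sum_{r=3}^k\kappa_r^2>0.$$

Given a preconditioner $P$ and $r$ samples $y_1,\dots,y_r$, set
$$z=P\sum_{a=1}^re^{2\pi\mathrm i a/r}y_a,\qquad Z=\frac1r\operatorname{Re}z^{\otimes r}. \tag{1}$$
Let $\hat T_r$ and $\hat T'_r$ each be an average of $N$ copies of $Z$, all built from disjoint samples. For $\mathbf c\in[n]^{r-2}$, let $\hat T_{r,\mathbf c}$ be the $n\times n$ slice with its first $r-2$ indices fixed to $\mathbf c$. Define
$$\mathcal K(V)=\sum_{r=3}^k\ \sum_{\mathbf c\in[n]^{r-2}}\hat T_{r,\mathbf c}\,V\,\hat T'_{r,\mathbf c}. \tag{2}$$
In the basis of whitened atoms, $\mathcal K/\chi$ nearly preserves the diagonal of $V$ and shrinks the rest.

**Algorithm 3.** The inputs are $Y,\theta,k$ and $\delta\in(0,1/2]$.

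1. Set $N=\lceil n^{(k+\delta)/2}\rceil$ and $t_0=\lceil2/\delta\rceil+1$. From a batch $Y_0$ of $N$ samples, form $P=(Y_0Y_0^\top/N)^{-1/2}$.
2. From further disjoint batches, form copies $\mathcal K_1,\dots,\mathcal K_{t_0}$ of (2).
3. Repeat $n^2$ times: draw $V_0$ with i.i.d. standard Gaussian entries and compute $V_t=\mathcal K_t(V_{t-1})$ for $t\le t_0$. Keep the top left singular vector of $V_{t_0}$ if its singular values satisfy $\sigma_2\le(1-1/\log n)\sigma_1$.
4. Greedily choose a maximal family $w_1,w_2,\dots$ of kept vectors with $|\langle w_i,w_j\rangle|\le1/2$ for $i\neq j$. Return $W^{(0)}=\sqrt\theta\,[w_1\ w_2\ \cdots]^\top P$.

**Theorem 4.** *Suppose Assumption 1 holds, $\mu$ has order at most $k$, and $p\ge n^{k/2+\delta}$. Let $A^*$ be any invertible matrix. Algorithm 3 uses $O(Nn^k+n^{k+3})$ operations, and with high probability there is a signed permutation $\Pi$ such that*
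$$\|W^{(0)}A^*-\Pi\|_{\rm row}\le n^{-\delta/5}.$$
*Algorithm 2 started at $W^{(0)}$ then satisfies the conclusions of Theorem 3 for $(A^*\Pi^\top,\Pi X^*)$.*

### 2.4 Optimal Sample Exponent

For an orthogonal $D^*$ with columns $d_i$, put $T_r=\sum_id_i^{\otimes r}$. The tensor $T_4$ determines $D^*$ up to signed permutation and is invariant under that ambiguity, so we use it as the estimation target. It satisfies $\|T_4\|_F^2=n$.

Call $\mu$ *regular* if it is the sum of finitely many atoms and a measure $\psi\,d\gamma$, where $\psi$ is bounded and is bounded away from zero outside a bounded set.

**Theorem 5.** *Suppose Assumption 1 holds and $\mu$ has order $k$. Let $Y=D^*X^*$, with $D^*$ Haar orthogonal and independent of $X^*$. Fix $\delta\in(0,1/2]$.*

*(a) If $\mu$ is regular and $p\le n^{k/2-\delta}$, every tensor-valued polynomial $f$ of total degree at most $n^c$, and of degree at most $c\log^2n$ in each sample, satisfies*
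$$\mathbb E\|f(Y)-T_4\|_F^2\ge n-3-o(1).$$

*(b) If $p\ge n^{k/2+\delta}$, some polynomial $f$ of degree $O(k/\delta)$ satisfies $\mathbb E\|f(Y)-T_4\|_F^2=o(n)$.*

The constant estimator $\mathbb ET_4$ has error $n-3+o(1)$. Below the threshold, these polynomials therefore gain only $o(1)$ from the data.

Define
$$\theta_m=1-\frac{(2m)!!}{(2m+1)!!},\qquad\text{so that}\quad \theta_0=0,\quad\theta_1=\tfrac13,\quad\theta_2=\tfrac7{15},\quad\theta_3=\tfrac{19}{35}.$$
By Wallis' formula, $1-\theta_m\sim\sqrt{\pi/(4m)}$.

**Theorem 6.** *Let $m\ge1$ and $\delta\in(0,1/2]$.*

*(a) If $\theta<\theta_m$, every law in Assumption 1 has order at most $4m$. Hence $n^{2m+\delta}$ samples suffice, with high probability, for exact polynomial-time recovery of any invertible dictionary.*

*(b) If $\theta_{m-1}<\theta<\theta_m$, Assumption 1 contains a regular law of order $4m$. For this law, the lower bound of Theorem 5(a) holds whenever $p\le n^{2m-\delta}$.*

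In particular, the range $\theta<1/2$ of [1] already contains laws with exponent $6$.

## 3 Proofs

We write $X=X^*$. Standard facts are stated in Appendix A, and the lemmas are proved in Appendix B.

### 3.1 Proof of Theorem 1

Let $x_i\in\mathbb R^p$ be row $i$ of $X$. Put $s^2=p\theta$ and $r_\theta=c/\sqrt{\log(e/\bar\theta)}$. The argument in [1] requires every thresholding decision to be correct. We allow mistakes and bound their total energy.

**Lemma 1 (Uniform bounds).** *If $p\ge Cn/(\theta\bar\theta)$, then with probability at least $1-e^{-n}$ the following hold for all $i$ and all $u=X^\top v$:*

*(a) $\|XX^\top/s^2-I\|\le0.01$.*

*(b) $\sum_{j:X_{ij}=0}u_j^2\ge0.98\,\bar\theta s^2(\|v\|^2-v_i^2)$.*

*(c) If $\|v\|\le r_\theta$, then $\sum_{j:|u_j|\ge\Gamma/4}u_j^2\le0.01\,\bar\theta s^2\|v\|^2$.*

**Lemma 2 (Thresholding contracts).** *On this event, let $z=\lambda x_i+u$, where $\lambda\ge3/4$, $u=X^\top v$, $\|v\|\le r_\theta$ and $|v_i|\le\|v\|/10$. Then*
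$$\|\mathrm{HT}(z)-\lambda x_i\|^2\le(1-0.8\bar\theta)\|u\|^2,\qquad|\langle\mathrm{HT}(z)-z,x_i\rangle|\le0.1\,\bar\theta\|u\|^2 .$$

Let $r=\min(r_\theta,\bar\theta/10)$, which is at least $c\bar\theta$. For orthogonal $D$, put $e(D)=\|D^\top Y-X\|_F$. By Lemma 1(a),
$$0.99s^2\|D-D^*\|_F^2\le e(D)^2\le1.01s^2\|D-D^*\|_F^2. \tag{3}$$

Suppose $\|D-D^*\|_F\le r$, and let $\hat X=\mathrm{HT}(D^\top Y)$ and $\Delta=\hat X-X$. Row $i$ of $D^\top Y$ is $x_i+X^\top v$, where $v=D^{*\top}De_i-e_i$. Since $v_i=-\|v\|^2/2$, Lemma 2 applies to each row and gives
$$\|\Delta\|_F\le\sqrt{1-0.8\bar\theta}\;e(D). \tag{4}$$

For the dictionary step, define
$$D^+=\mathrm{Polar}(Y\hat X^\top),\quad Z=D^{+\top}Y,\quad U=Z-X,\quad R=\hat X-Z,\quad F=I-D^{*\top}D^+.$$
Then $U=FZ$ and $F+F^\top=FF^\top$. The matrix $Z\hat X^\top$ is symmetric by the definition of the polar factor, so $RZ^\top$ is symmetric too. Therefore
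$$|\langle R,U\rangle|=\tfrac12|\langle RZ^\top,FF^\top\rangle|\le\tfrac12\|R\|\,\|X\|\,\|F\|_F^2\le r\|U\|_F^2 .$$
The last step uses (3) and the Procrustes optimality of $D^+$, which gives $\|R\|_F\le\|\Delta\|_F\le r\|X\|$.

Since $\|U\|_F^2=\langle\Delta,U\rangle-\langle R,U\rangle$, it follows that
$$e(D^+)=\|U\|_F\le\|\Delta\|_F/(1-r). \tag{5}$$
We have $(1-0.8\bar\theta)/(1-0.1\bar\theta)^2\le1-\bar\theta/2=\rho^2$, so $e(D^+)\le\rho\,e(D)$.

If the initial error is at most $r/1.02$, then (3) and induction keep all iterates within distance $r$ and give the first claim. Applying (5) and then (4) gives the second. ∎

### 3.2 Proof of Theorem 2

Let $\epsilon=(1-2\theta)/10$ and $r=c/\sqrt{\log p}\le\epsilon$. Condition on an iterate $D$, put $E=D^{*\top}D-I$, and suppose $\|E\|_{\rm col}\le r$. Orthogonality gives
$$\|Ee_l\|^2=\|E^\top e_l\|^2=-2E_{ll}.$$

Let $X$ be the fresh code and $\Omega$ the indicator of its support. Put
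$$\Sigma=XX^\top/s^2,\qquad\Xi=X(\Omega\circ E^\top X)^\top/s^2 .$$
Then $\mathbb E\Xi=\theta E+\bar\theta\operatorname{diag}(E)$. Each $\Xi_{al}$ is an average of $p$ independent terms of sub-exponential norm at most $C\|Ee_l\|$.

Choose $c$ small and then $C$ large. Sub-Gaussian tails, Facts 1 and 2, and a union bound show that, with probability at least $1-n^{-10}$,
$$\max_{l,j}|(E^\top X)_{lj}|<\frac\Gamma2,\qquad|\Xi_{al}-\mathbb E\Xi_{al}|\le\frac{\epsilon\|Ee_l\|}{\sqrt n}\ \ \text{for all }a,l,\qquad\|\Sigma-I\|\le\epsilon r .$$
The second bound gives $\|\Xi e_l\|\le(\theta+2\epsilon)\|Ee_l\|$ and $\|\Xi\|_{\rm row}\le(\theta+2\epsilon)r$. By the first, thresholding finds the support exactly. Hence the next iterate $D^+=D^*Q$ satisfies $\Sigma+\Xi=QH$ with $H\succeq0$.

For $F=I-Q^\top$, direct substitution gives
$$HF+F\Sigma=Q^\top\Xi-\Xi^\top. \tag{6}$$
Apply (6) to $e_l$, and use $\|(I+H)^{-1}\|\le1$ and $\|F\|\le2$:
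$$\|(D^+-D^*)e_l\|=\|Fe_l\|\le\|\Xi e_l\|+\|\Xi^\top e_l\|+2\|\Sigma-I\|\le(2\theta+6\epsilon)r\le r.$$
So the column-wise condition persists.

Taking the inner product of (6) with $F$ gives
$$\|F\|_F\le\frac{2\|\Xi\|_F}{1-\epsilon}\le\frac{2\theta+4\epsilon}{1-\epsilon}\|E\|_F\le(\tfrac12+\theta)\|E\|_F .$$
A union bound over the iterations completes the proof. ∎

### 3.3 Proof of Theorem 3

Work on the event of Lemma 1, with $\varepsilon_0\le\min(r_\theta/1.02,\,0.1)$. Let $z_t$ be row $i$ of $W^{(t)}Y$. Then $z_{t+1}$ is the orthogonal projection of $\mathrm{HT}(z_t)$ onto the row space of $X$. This recursion does not involve $A^*$.

Write $z_t=\lambda_tx_i+u_t$, where $u_t=X^\top v_t$ is orthogonal to $x_i$. Since $e_i^\top XX^\top v_t=0$, Lemma 1(a) gives $|(v_t)_i|\le0.01\|v_t\|$. It also gives
$$|\lambda_0-1|\le1.02\varepsilon_0,\qquad\|u_0\|\le\sqrt{1.01}\,s\varepsilon_0.$$

Suppose $\lambda_t\ge3/4$ and $\|u_t\|\le\rho^t\|u_0\|$. Then $\|v_t\|\le1.02\rho^t\varepsilon_0\le r_\theta$. The projection fixes $x_i$, so Lemma 2 yields
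$$\|u_{t+1}\|\le\|\mathrm{HT}(z_t)-\lambda_tx_i\|\le\rho\|u_t\|$$
and
$$|\lambda_{t+1}-\lambda_t|=\frac{|\langle\mathrm{HT}(z_t)-z_t,x_i\rangle|}{\|x_i\|^2}\le0.11\,\bar\theta\rho^{2t}\varepsilon_0^2 .$$
As $1-\rho^2=\bar\theta/2$, these increments sum to at most $0.22\varepsilon_0^2$. Thus $\lambda_{t+1}\ge3/4$, and the induction continues.

It follows that $\lambda_t$ has a limit $\Lambda_{ii}$, with $|\lambda_t-\Lambda_{ii}|\le0.22\rho^{2t}\varepsilon_0^2$. Row $i$ of $W^{(t)}A^*$ is $\lambda_te_i+v_t$, which proves the convergence bound.

After $O(\bar\theta^{-1}\log p)$ iterations, $\|u_t\|<\Gamma/4$ and the support is exact. By Lemma 1(b), the only vectors in the row space of $Y$ that vanish on the zeros of $x_i$ are the multiples of $x_i$. ∎

### 3.4 Proof of Theorem 4

The algorithm uses $O(N)\le p$ samples. Forming the tensors costs $O(Nn^k)$, and each of the $n^2$ trials costs $O(n^{k+1})$.

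Let $B=\sqrt\theta PA^*$, with columns $b_i$, and let $G=B^\top B$. Then $G^{-1}$ is the sample covariance of the standardized codes in the first batch. By Fact 2, with high probability,
$$\|G-I\|\le\eta:=C\sqrt{n/N}\le Cn^{-1/4-\delta/4}. \tag{7}$$
This does not depend on $A^*$. Condition on such a $B$.

**Lemma 3 (Cumulant estimator).** *The tensor $Z$ in (1) has mean $\kappa_r\sum_ib_i^{\otimes r}$. For every fixed tensor $S$ and every $q\ge2$,*
$$\|\langle Z-\mathbb EZ,S\rangle\|_{L^q}\le C_q\|S\|_F.$$

**Lemma 4 (Fluctuation).** *Fix a matrix $V$ and a unit vector $u$, and let $F=\mathcal K(V)-\mathbb E\mathcal K(V)$. With high probability,*
$$\|F\|\le n^{-0.4\delta}\|V\|,\qquad|u^\top Fu|\le n^{-1/2-0.4\delta}\|V\|.$$
*The probability bound does not depend on $V$ or $u$.*

**One step.** By Lemma 3 and independence,
$$\mathbb E\mathcal K(V)=\chi B\big(M\circ(B^\top VB)\big)B^\top,\qquad M=\chi^{-1}\sum_{r=3}^k\kappa_r^2G^{\circ(r-2)}.$$
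The spectral norm is submultiplicative for entrywise products, so $\|M-I\|\le C\eta$.

Fix one trial, and put $U_t=\chi^{-t}B^\top V_tB$. Since $V_t$ is independent of $\mathcal K_{t+1}$, Lemma 4 gives, with high probability,
$$U_{t+1}=G(M\circ U_t)G+F_t,$$
where
$$\|F_t\|\le Cn^{-0.4\delta}\|U_t\|,\qquad\max_i|(F_t)_{ii}|\le Cn^{-1/2-0.4\delta}\|U_t\|.$$

Split $U_t=\Lambda_t+R_t$ into its diagonal and off-diagonal parts. For the diagonal part,
$$\|G(M\circ\Lambda_t)G-\Lambda_t\|\le C\eta\|\Lambda_t\|.$$
The matrix $M\circ R_t=(M-I)\circ R_t$ has zero diagonal and norm at most $C\eta\|R_t\|$. Multiplying it by $G$ on both sides therefore creates diagonal entries of size at most $C\eta^2\|R_t\|$.

With $\beta=n^{-\delta/3}$, these estimates and (7) give
$$\|R_{t+1}\|\le\beta(\|\Lambda_t\|+\|R_t\|),\qquad\|\Lambda_{t+1}-\Lambda_t\|\le\beta\Big(\|\Lambda_t\|+\frac{\|R_t\|}{\sqrt n}\Big). \tag{8}$$

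**Iteration.** With high probability, $\|\Lambda_0\|\le\log n$ and $\|R_0\|\le C\sqrt n$. Induction in (8) gives, for $t\le t_0$,
$$\|\Lambda_t-\Lambda_0\|\le3t\beta\log n,\qquad\|R_t\|\le C\sqrt n\,\beta^t+4\beta\log n.$$
Since $\beta^{t_0}\le\beta n^{-2/3}$, we obtain $\|U_{t_0}-\Lambda_0\|\le C\beta\log n$.

Let $o_i$ be the columns of $\mathrm{Polar}(B)$. This matrix is within $C\eta$ of both $B$ and $B^{-\top}$. The variables $g_i=o_i^\top V_0o_i$ are i.i.d. standard Gaussian, and $(\Lambda_0)_{ii}-g_i$ is centered Gaussian with standard deviation at most $C\eta$. Therefore, with high probability,
$$\Big\|\chi^{-t_0}V_{t_0}-\sum_ig_io_io_i^\top\Big\|\le n^{-\delta/4}. \tag{9}$$
By a union bound, both (9) and $\max_i|g_i|\ge2$ hold in all trials.

**Rounding.** In an accepted trial, the top singular gap of $\chi^{-t_0}V_{t_0}$ is at least $1/\log n$. By (9) and Wedin's theorem, the kept vector is within $Cn^{-\delta/4}\log n$ of some $\pm o_i$.

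Conversely, fix $i$ and put $h=\sqrt{2\log n}$. The event
$$g_i\ge h+1,\qquad\max_{j\ne i}|g_j|\le h$$
has probability $n^{-1-o(1)}$, independently across trials. Together with (9), it forces acceptance of a vector near $\pm o_i$. With high probability, it occurs for every $i$ in at least one trial.

Step 4 thus selects exactly one vector for each $i$. Since $W^{(0)}A^*=[w_1\cdots w_n]^\top B$, the stated bound follows.

Finally, the event of Lemma 1 is invariant under signed permutations of the rows, and Theorem 3 is uniform over initial points. It therefore applies even though $W^{(0)}$ depends on the data. ∎

### 3.5 Proof of Theorem 5

Rescale so that the entries of $X$ have law $\mu$.

**Part (b).** Take $P=I$, so that $B=D^*$. Let $f$ be the $n^2\times n^2$ matrix of $\chi^{-t_0}\mathcal K_{t_0}\cdots\mathcal K_1$. Its entries have degree at most $2kt_0$. The tensor $T_4$ is the matrix of $V\mapsto\sum_i(d_i^\top Vd_i)d_id_i^\top$, so
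$$\mathbb E\|f-T_4\|_F^2=\mathbb E\Big\|\chi^{-t_0}V_{t_0}-\sum_ig_id_id_i^\top\Big\|_F^2 .$$
On the event (9), the integrand is at most $n^{1-\delta/2}$. Its second moment is $n^{O(1)}$, so the complementary event contributes $o(1)$ by Cauchy–Schwarz.

**Part (a).** The method of [22] needs additive Gaussian noise, which our model lacks. The first lemma supplies noise that low-degree polynomials cannot detect.

**Lemma 5 (Hidden Gaussian component).** *Let $\mu$ be regular and $\ell\ge1$. For $\tau=e^{-C\sqrt\ell}$, there is a finitely supported probability measure $\nu$ such that $\nu*N(0,\tau)$ and $\mu$ have the same first $2\ell$ moments.*

**Lemma 6 (Haar cumulants).** *Let $r_0,\dots,r_v$ be positive integers with sum $R$, where $2\le R\le\sqrt n$. The tensor of joint cumulants satisfies*
$$\|\operatorname{cum}(T_{r_0},\dots,T_{r_v})\|_F\le R^{4R}n^{1-R/4}.$$

Let $L=\lfloor n^c\rfloor$ and $\ell=\lfloor c\log^2n\rfloor$. Fix an entry $\xi$ of $T_4$, and let $\phi$ be the corresponding entry of $f$. For a multi-index $\alpha$, let $a_\alpha$ be the joint cumulant of $\xi$ and the entries of $Y$ listed by $\alpha$.

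The definition of cumulants gives the formal identity
$$\mathbb E[\xi e^{\langle t,Y\rangle}]=\Big(\sum_\alpha\frac{a_\alpha t^\alpha}{\alpha!}\Big)\mathbb Ee^{\langle t,Y\rangle}.$$
Applying $\phi(\partial_t)$ at $t=0$ yields
$$\mathbb E[\xi\phi(Y)]=\sum_{|\alpha|\le L}\frac{a_\alpha}{\alpha!}\,\mathbb E\,\partial^\alpha\phi(Y). \tag{10}$$

We also have
$$\mathbb E\phi(Y)^2\ge\sum_{|\alpha|\le L}\frac{\tau^{|\alpha|}}{\alpha!}\big(\mathbb E\,\partial^\alpha\phi(Y)\big)^2. \tag{11}$$
Indeed, both sides depend on $\mu$ only through its first $2\ell$ moments. By Lemma 5 and rotation invariance, we may evaluate them at $Y=D^*X'+\sqrt\tau Z$. Here $X'$ has i.i.d. entries of law $\nu$, and $Z$ is standard Gaussian and independent of $(D^*,X')$. Gaussian integration by parts gives $\mathbb E[\phi(Y)\mathrm{He}_\alpha(Z)]=\tau^{|\alpha|/2}\,\mathbb E\,\partial^\alpha\phi(Y)$. Thus (11) is Bessel's inequality for the orthonormal Hermite polynomials $\mathrm{He}_\alpha(Z)/\sqrt{\alpha!}$.

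Combining (10) and (11) and completing the square gives
$$\mathbb E(\phi-\xi)^2\ge\mathbb E\xi^2-\sum_{|\alpha|\le L}\tau^{-|\alpha|}a_\alpha^2/\alpha!.$$
Summing over the entries of $T_4$, with $y_j$ denoting column $j$ of $Y$, we get
$$\mathbb E\|f-T_4\|_F^2\ge n-\|\mathbb ET_4\|_F^2-\sum_{d=1}^L\frac{\tau^{-d}}{d!}\sum_{j\in[p]^d}\|\operatorname{cum}(T_4,y_{j_1},\dots,y_{j_d})\|_F^2. \tag{12}$$
The fourth moments of a uniform unit vector give $\|\mathbb ET_4\|_F^2=3n/(n+2)$.

Expand each cumulant in (12) by conditioning on $D^*$, using Fact 5. In a nonzero term, $T_4$ forms its own block, and every other block involves a single sample. Such a block of size $r$ contributes $\kappa_rT_r$. This vanishes for $r=1$ and for $3\le r<k$. For $r=2$ it is the constant $I$, which makes the outer cumulant vanish.

Hence all sample blocks have size at least $k$. In particular, $d\ge3$, and $j$ takes at most $d/k$ distinct values. There are at most $d^dp^{d/k}$ such tuples.

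For each tuple there are at most $d^d$ partitions. Cauchy's estimate for the cumulant generating function gives $|\kappa_r|\le(Cr)^r$. Lemma 6 with $R=d+4\le3d$ then gives
$$\|\operatorname{cum}(T_4,y_{j_1},\dots,y_{j_d})\|_F\le(Cd^{14}n^{-1/4})^d .$$

The last sum in (12) is therefore at most $\sum_{d\ge3}b^d$, where
$$b=CL^{29}\tau^{-1}p^{1/k}n^{-1/2}\le Cn^{29c+C\sqrt c-\delta/k}.$$
For small enough $c$, this is $o(1)$. ∎

### 3.6 Proof of Theorem 6

The orthonormal Hermite polynomials satisfy $h_{2j+1}(0)=0$ and $h_{2j}(0)^2=(2j-1)!!/(2j)!!$. By induction,
$$\sum_{j\le2m}h_j(0)^2=\sum_{j\le2m+1}h_j(0)^2=\frac1{1-\theta_m}. \tag{13}$$

**Part (a).** Let $q=(1-\theta_m)\sum_{j\le2m}h_j(0)h_j$. Then $q(0)=1$ and $\gamma(q^2)=1-\theta_m$. The atom of $\mu$ at zero gives
$$\mu(q^2)\ge1-\theta>\gamma(q^2).$$
So $\mu$ and $\gamma$ differ in a moment of order at most $4m$. Apply Theorem 4 with $k=4m$.

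**Part (b).** For small $\epsilon>0$, define
$$\mathcal L(f)=\gamma(f)-\bar\theta f(0)-\epsilon\,\gamma(f\mathbf 1_{|x|\ge1}).$$
By (13) and Cauchy–Schwarz, every nonzero $q$ of degree at most $2m-1$ satisfies
$$\mathcal L(q^2)\ge\Big(1-\frac{1-\theta}{1-\theta_{m-1}}-\epsilon\Big)\gamma(q^2)>0.$$
Fact 7 gives a positive measure $\nu$ with exactly $2m$ atoms that agrees with $\mathcal L$ through degree $4m-1$. By uniqueness, $\nu$ is symmetric. Since it has an even number of atoms, none is at zero.

Put
$$\mu=\bar\theta\delta_0+\epsilon\mathbf 1_{|x|\ge1}\gamma+\nu.$$
This probability measure is symmetric, sub-Gaussian and regular. It has mass exactly $\bar\theta$ at zero and no other mass near zero. After scaling by $\sqrt\theta$, it satisfies Assumption 1.

Its first $4m-1$ moments are Gaussian, so by part (a) its order is $4m$. Theorem 5(a) applies. ∎

## 4 Conclusion

In the model of [1], alternating minimization recovers every invertible dictionary exactly at every fixed density below one. Local convergence takes linearly many samples. Finding the basin takes more, and for low-degree polynomials the worst-case exponent is $2m$ on $(\theta_{m-1},\theta_m)$.

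We have not determined the exponent at the jump points themselves. We also leave open whether the factor $n^\delta$ in Theorem 4 and the logarithm in the batch size of Theorem 2 can be removed.

## Appendix A: Preliminary

**Fact 1 (Bernstein).** If independent variables satisfy $\sum_j\mathbb E|\xi_j|^q\le\frac{q!}2vb^{q-2}$ for all integers $q\ge2$, then
$$\mathbb P\Big(\Big|\sum_j(\xi_j-\mathbb E\xi_j)\Big|\ge t\Big)\le2e^{-t^2/(2v+2bt)}.$$

**Fact 2 (Covariance estimation [28]).** The sample covariance of $N\ge n$ i.i.d. isotropic sub-Gaussian vectors in $\mathbb R^n$ is within $C\sqrt{n/N}$ of $I$ in spectral norm, with probability at least $1-2e^{-n}$. Here $C$ depends only on the sub-Gaussian norm.

**Fact 3 (Burkholder).** For martingale differences $\xi_i$ and $q\ge2$, we have $\|\sum_i\xi_i\|_{L^q}\le C_q(\sum_i\|\xi_i\|_{L^q}^2)^{1/2}$.

**Fact 4 (Matrix Rosenthal [29, Appendix A], after symmetrization and dilation).** For independent centered $d\times n$ matrices $Z_j$ and $q\ge2$,
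$$\Big(\mathbb E\Big\|\sum_jZ_j\Big\|^q\Big)^{1/q}\le C_q\log(d+n)\Big[\sqrt v+\Big(\sum_j\mathbb E\|Z_j\|^q\Big)^{1/q}\Big],$$
where $v=\max(\|\sum_j\mathbb EZ_jZ_j^\top\|,\|\sum_j\mathbb EZ_j^\top Z_j\|)$.

**Fact 5 (Cumulant identities).** Let $\mathcal B$ partition the indices of variables $\xi_a$. The Leonov–Shiryaev formula is
$$\operatorname{cum}\Big(\prod_{a\in S}\xi_a:S\in\mathcal B\Big)=\sum_{\mathcal P:\,\mathcal P\vee\mathcal B=\mathbf 1}\ \prod_{S\in\mathcal P}\operatorname{cum}(\xi_a:a\in S),$$
where $\vee$ is the join of partitions and $\mathbf 1$ has one block. Brillinger's conditioning formula is
$$\operatorname{cum}\big((\xi_a)_a\big)=\sum_{\mathcal P}\operatorname{cum}\Big(\operatorname{cum}\big((\xi_a)_{a\in S}\mid D^*\big):S\in\mathcal P\Big).$$

**Fact 6 (Orthogonal invariants; see [23]).** An orthogonally invariant tensor of odd order is zero. One of order $2b$ is a linear combination of tensors $\Delta_\pi$, where $\pi$ pairs the $2b$ positions and $\Delta_\pi$ is the product of Kronecker deltas over the pairs. Moreover, $\|\Delta_\pi\|_F^2=n^b$, and Wick's formula gives
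$$\sum_{\pi'}\langle\Delta_\pi,\Delta_{\pi'}\rangle=n(n+2)\cdots(n+2b-2).$$

**Fact 7 (Gauss quadrature).** Suppose a linear functional on real polynomials satisfies $\mathcal L(q^2)>0$ for all nonzero $q$ of degree less than $J$. Then there is a unique positive measure with exactly $J$ atoms that agrees with $\mathcal L$ through degree $2J-1$.

## Appendix B: Proof of Auxiliary Lemmas

### B.1 Proof of Lemma 1

Fix a unit vector $w$ and put $a_j=(X^\top w)_j$. Let $\epsilon_i$ be independent signs and $\xi_i$ independent copies of a nonzero entry. For integers $q\ge1$, symmetrization gives
$$\mathbb Ea_j^{2q}\le4^q\,\mathbb E\Big(\sum_i\epsilon_iw_iX_{ij}\Big)^{2q}\le4^q\theta\,\mathbb E\Big(\sum_i\epsilon_iw_i\xi_i\Big)^{2q}\le\theta C^qq!. \tag{14}$$
The middle step holds because every surviving monomial is nonnegative and carries at least one factor $\theta$.

**(a)** By (14) and Fact 1, $|\sum_ja_j^2-s^2|\le0.005s^2$ except with probability $2e^{-cp\theta}$. A union bound over a $1/4$-net of size $9^n$ gives the claim.

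**(b)** Except with probability $e^{-cp\bar\theta}$, row $i$ has at least $0.99p\bar\theta\ge0.99Cn/\theta$ zeros. Condition on this row and apply the argument for (a) to the other rows, restricted to those columns. Then take a union bound over $i$.

**(c)** By (14), $\mathbb E(e^{ca_j^2}-1)\le\theta$ for small $c$. For $t\ge0$, let $\phi_j=(|a_j|-t)_+^2\le(a_j^2-t^2)_+$. Then $\mathbb E(e^{c\phi_j}-1)\le\theta e^{-ct^2}$. By Chernoff's bound, with probability at least $1-e^{-2n}$,
$$\sum_j\phi_j\le C(n+p\theta e^{-ct^2})$$
for all $w$ in a $1/2$-net $\mathcal N$ of the sphere.

The function $\Phi(w)=\sum_j(|(X^\top w)_j|-2t)_+^2$ is convex, and the unit ball lies in the convex hull of $2\mathcal N$. Hence $\Phi\le4C(n+p\theta e^{-ct^2})$ on that ball.

If $\|v\|\le\Gamma/(16t)$, the inequality $a^2\mathbf 1_{|a|\ge4t}\le4(|a|-2t)_+^2$ bounds the sum in (c) by
$$16C(n+p\theta e^{-ct^2})\|v\|^2.$$
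Take $t$ to be a large multiple of $\sqrt{\log(e/\bar\theta)}$, and use the lower bound on $p$. ∎

### B.2 Proof of Lemma 2

If $|u_j|<\Gamma/4$, entry $j$ is classified correctly. Its error is $u_j$ on the support of $x_i$ and zero off the support. Otherwise its error is at most $|u_j|+\Gamma/2\le3|u_j|$. By Lemma 1,
$$\|\mathrm{HT}(z)-\lambda x_i\|^2\le\|u\|^2-(0.98\cdot0.99-0.09)\,\bar\theta s^2\|v\|^2\le(1-0.8\bar\theta)\|u\|^2 .$$

Only indices with $X_{ij}\ne0$ and $|z_j|<\Gamma/2$ contribute to $\langle\mathrm{HT}(z)-z,x_i\rangle$. At these indices, $|u_j|\ge\Gamma/4$, $|z_j|\le2|u_j|$ and $|X_{ij}|\le4|u_j|$. Lemma 1 bounds their total contribution by $0.08\,\bar\theta s^2\|v\|^2\le0.1\,\bar\theta\|u\|^2$. ∎

### B.3 Proof of Lemma 3

Write $z=B\xi$. The coordinates of $\xi$ are i.i.d., and their $l$th formal cumulant is $\kappa_l\sum_{a=1}^re^{2\pi\mathrm ial/r}$. This is zero unless $r$ divides $l$. Hence
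$$\mathbb E\xi_i^l=0\quad(1\le l<r),\qquad\mathbb E\xi_i^r=r\kappa_r,$$
which gives the mean of $Z$.

Since $\|B\|\le2$, it suffices to prove the moment bound for $B=I$. Group the terms of $\langle\xi^{\otimes r}-\mathbb E\xi^{\otimes r},S\rangle$ by the equalities and relative order among their $r$ indices. There are at most $r^r$ groups. Each has the form
$$\sum_{i_1<\dots<i_b}c_{i_1\dots i_b}\prod_{a=1}^b\big(\xi_{i_a}^{l_a}-\mathbb E\xi_{i_a}^{l_a}\big),\qquad\|c\|_F\le\|S\|_F,$$
because all the subtracted means vanish when $b\ge2$.

This is a sum of martingale differences indexed by $i_b$. Fact 3, independence, and induction on $b$ bound its $L^q$ norm by $C_q\|c\|_F$. ∎

### B.4 Proof of Lemma 4

Write $a\prec b$ if, for each fixed $\epsilon>0$, we have $a\le n^\epsilon b$ with high probability.

First consider i.i.d. centered $d\times n$ matrices $Z_1,\dots,Z_N$, with $n\le d\le n^k$. Suppose $\|u^\top Z_jv\|_{L^q}\le C_qm$ for all unit $u,v$ and all $q\ge2$. The variance parameter in Fact 4 is then at most $CNdm^2$, and $(\mathbb E\|Z_j\|_F^q)^{1/q}\le C_qm\sqrt{dn}$. Since $N\ge n$, Facts 3 and 4 and Markov's inequality with large $q$ show that the average $\bar Z$ satisfies
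$$\|\bar Z\|\prec m\sqrt{d/N},\qquad|u^\top\bar Zv|\prec m/\sqrt N\quad\text{for fixed unit }u,v. \tag{15}$$

Fix $r$, and write $\hat T_r=\bar T+E$ and $\hat T'_r=\bar T+E'$, where $\bar T$ is their mean. The contribution of order $r$ to $F$ is
$$\sum_{\mathbf c}E_{\mathbf c}V\hat T'_{r,\mathbf c}+\sum_{\mathbf c}\bar T_{\mathbf c}VE'_{\mathbf c}. \tag{16}$$

Stack the slices of each tensor into an $n^{r-1}\times n$ matrix. The stack of $\bar T$ has norm at most $|\kappa_r|\|B\|^r\le C$. By Lemma 3 and (15), the stack of $\hat T'_r$ has norm
$$m_0\prec1+\sqrt{n^{r-1}/N}.$$

Now condition on $\hat T'_r$. The first sum in (16) is an average of $N$ i.i.d. centered $n\times n$ matrices. Testing one of them against unit vectors $u,v$ gives $\langle Z-\mathbb EZ,S\rangle$, where
$$S_{\mathbf c}=u\,(V\hat T'_{r,\mathbf c}v)^\top,\qquad\|S\|_F\le m_0\|V\|.$$
So (15) applies with $m=m_0\|V\|$. The spectral norm of this sum is
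$$\prec\Big(\sqrt{n/N}+n^{r/2}/N\Big)\|V\|\le2n^{-\delta/2}\|V\|,$$
and a fixed quadratic form obeys the same bound divided by $\sqrt n$.

The slices are symmetric, so the transpose of the second sum in (16) has the same form, with $m_0\le C$. Summing over $r$ completes the proof. ∎

### B.5 Proof of Lemma 5

Choose $M$ so that $[-M,M]$ contains the atoms and $\psi$ is bounded below outside it. Let $\mathcal I=[-M,M+1]$, and let $q$ have degree at most $\ell$ and $\|q\|_{L^2(\gamma)}=1$.

Since $h_a'=\sqrt a\,h_{a-1}$, we have $\|q^{(j)}\|_{L^2(\gamma)}\le\ell^{j/2}$. The Sobolev inequality on $\mathcal I$ and the boundedness of $\psi$ give
$$\sup_{\mathcal I}|q^{(j)}|+\|q^{(j)}\|_{L^2(\mu)}\le C\ell^{(j+1)/2}. \tag{17}$$

We first bound $\mu(q^2)$ from below. For $J\ge\sqrt\ell$, let $q_J$ be the Taylor polynomial of $q$ at zero of degree $J-1$. By (17),
$$\sup_{\mathcal I}|q-q_J|\le e_J:=(C_1\sqrt\ell/J)^J.$$
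Expanding in Legendre polynomials on $[M,M+1]$ gives $\sup_{\mathcal I}|q_J|\le C_2^J\|q_J\|_{L^2[M,M+1]}$. Therefore
$$1\le\sup_{\mathcal I}|q|+C\|q\|_{L^2(\mu)}\le(C_2^J+1)\big(C\|q\|_{L^2(\mu)}+e_J\big).$$
Take $J=\lceil C_3\sqrt\ell\rceil$, with $C_3$ large enough that $(C_2^J+1)e_J\le1/2$. This gives $\mu(q^2)\ge e^{-C_4\sqrt\ell}$.

Define $\mathcal L(f)=\mu(e^{-\tau\partial^2/2}f)$ on polynomials. By Leibniz's rule and (17), $|\mu((q^2)^{(2j)})|\le C4^j\ell^{j+1}$. Hence
$$|\mathcal L(q^2)-\mu(q^2)|\le C\ell(e^{2\tau\ell}-1)<\mu(q^2)$$
when $\tau=e^{-C_5\sqrt\ell}$ and $C_5$ is large.

Fact 7 now gives a measure $\nu$ agreeing with $\mathcal L$ through degree $2\ell$. Its mass is $\mathcal L(1)=1$. For $\deg f\le2\ell$,
$$(\nu*N(0,\tau))(f)=\nu(e^{\tau\partial^2/2}f)=\mu(f).\qquad∎$$

### B.6 Proof of Lemma 6

**Cumulants of columns.** For a set $S$ of positions with column labels $(i_a)_{a\in S}$, let $\Theta_S=\operatorname{cum}(d_{i_a}:a\in S)$. The law of $D^*$ is invariant under sign changes of columns, so $\Theta_S=0$ unless each label occurs an even number of times.

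Let $|S|=2b\le R$. By left invariance and Fact 6, $\Theta_S=\sum_\pi c_\pi\Delta_\pi$. Since $n\ge4b^2$,
$$\sum_{\pi'\ne\pi}\langle\Delta_\pi,\Delta_{\pi'}\rangle\le2b^2n^{b-1}\le n^b/2. \tag{18}$$
By this diagonal dominance, the coefficients are unique and satisfy
$$\sum_\pi|c_\pi|\le2n^{-b}\sum_{\pi'}|\langle\Theta_S,\Delta_{\pi'}\rangle|. \tag{19}$$
Let $\alpha_b$ be the largest value of $\sum_\pi|c_\pi|$ over all labelings. Then $\alpha_1=1/n$.

Let $b\ge2$ and fix $a\in S$. Given $\pi'$, let $a'$ be the partner of $a$. The inner product $\langle d_{i_a},d_{i_{a'}}\rangle$ is constant, so its joint cumulant with the remaining vectors is zero. Fact 5 then gives
$$\langle\Theta_S,\Delta_{\pi'}\rangle=-\sum_{S_1:\ a\in S_1,\ a'\notin S_1}\langle\Theta_{S_1}\otimes\Theta_{S\setminus S_1},\Delta_{\pi'}\rangle.$$
Every pairing in the expansion of $\Theta_{S_1}\otimes\Theta_{S\setminus S_1}$ separates $a$ from $a'$, and so differs from $\pi'$. Summing over $\pi'$ and using (18) and (19),
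$$\alpha_b\le\frac{R^2}n\sum_{l=1}^{b-1}\binom{2b}{2l}\alpha_l\alpha_{b-l}.$$

After division by $(2b)!$, this is the Catalan recursion. It gives $\alpha_b/(2b)!\le(4R^2/n)^{b-1}(2n)^{-b}$, and hence $\alpha_b\le R^{5b}n^{1-2b}$. Since $\|\Delta_\pi\|_F=n^{b/2}$,
$$\|\Theta_S\|_F\le R^{5|S|/2}\,n^{1-3|S|/4}. \tag{20}$$

**Cumulants of the tensors.** Let $\mathcal B$ partition $[R]$ into blocks of sizes $r_0,\dots,r_v$. By multilinearity and Fact 5,
$$\operatorname{cum}(T_{r_0},\dots,T_{r_v})=\sum_{\mathcal P:\,\mathcal P\vee\mathcal B=\mathbf 1}\ \sum_i\ \bigotimes_{S\in\mathcal P}\Theta_S,$$
where $i$ ranges over labelings that are constant on the blocks of $\mathcal B$. By (20), each term has norm at most $R^{5R/2}n^{|\mathcal P|-3R/4}$.

For a nonzero term, there is a pairing $\pi$ refining $\mathcal P$ such that $i$ is constant on its pairs. Thus $i$ is constant on the blocks of $\pi\vee\mathcal B$.

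Form a bipartite graph whose vertices are the blocks of $\mathcal P$ and of $\pi\vee\mathcal B$. Each pair of $\pi$ gives an edge between the two blocks containing it. This graph has $R/2$ edges and is connected, because $\mathcal P\vee\mathcal B=\mathbf 1$. Therefore
$$|\mathcal P|+|\pi\vee\mathcal B|\le R/2+1.$$

There are at most $R^{R/2}$ pairings, so at most $R^{R/2}n^{R/2+1-|\mathcal P|}$ labelings contribute for a given $\mathcal P$. Summing over at most $R^R$ partitions gives the bound $R^{4R}n^{1-R/4}$. ∎
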